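\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\fe}{f_\varepsilon}

\begin{document}
\title[Density estimation for non-invertible ARCH models]{Minimax volatility density estimation for non-invertible ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_t=\sigma_t\eta_t$ with standard Gaussian $\eta_t$ and geometrically mixing squared returns, and let $X_t=\ln\sigma_t^2$ solve an unknown Lipschitz recursion $X_{t+1}=\Phi(X_t,\ln Y_t^2,\dots,\ln Y_{t-p+1}^2)$. Comte, Dedecker and Taupin estimate the density of $X_t$, of Sobolev regularity $s$, at the rate $(\ln n)^{-2s}$. We show that the room for improvement is governed by the Lipschitz constant $1+\lambda$ of $\Phi$ in its first argument. If $p\ge2$, $s\ge2$ and the constant $M$ bounding the other features of the model is large enough, the minimax integrated squared risk has the exact order
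$$\Big[\frac{\lambda}{\ln n}\ln\Big(1+\frac1{\lambda\ln n}\Big)\Big]^s,\qquad e^{-\sqrt{\ln n}}\le\lambda\le1 .$$
Their rate can then be improved if and only if $\lambda\ln n\to0$. If $\lambda\ln n\to\infty$, even the constant of the cut-off estimator is optimal in the limit of large $M$. For $p=1$ and any fixed $\lambda>0$, their rate is optimal when $M$ and the Sobolev radius are large enough. The lower bounds use posterior matching, which yields smooth recursions with persistent volatility and exactly independent returns.
\end{abstract}
\maketitle

\section{Introduction}

We observe $Y_1,\dots,Y_n$ from a strictly stationary process $((Y_t,\sigma_t))_{t\in\mathbb Z}$ such that
\begin{equation}\label{model}
Y_t=\sigma_t\eta_t .
\end{equation}
Here $\sigma_t>0$, and $\eta_t$ is standard Gaussian and independent of $\mathcal F_{t-1}=\sigma(\sigma_{i+1},\eta_i;\ i\le t-1)$. With $Z_t=\ln Y_t^2$, $X_t=\ln\sigma_t^2$ and $\varepsilon_t=\ln\eta_t^2$, the model reads $Z_t=X_t+\varepsilon_t$. Writing $u^*(x)=\int e^{ixy}u(y)dy$, the density of $\varepsilon_t$ satisfies
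\begin{equation}\label{noise}
\fe(x)=(2\pi)^{-1/2}\exp(x/2-e^x/2),\qquad |\fe^*(x)|^2=1/\cosh(\pi x).
\end{equation}
The density $g$ of $X_t$ is to be estimated in the norm $\|\cdot\|$ of $\mathbb L_2(\R)$.

Van Es \emph{et al.} (2005) and Comte, Dedecker and Taupin (2008), hereafter CDT, showed that deconvolution still works when past noise feeds back into the volatility. For a density of Sobolev regularity $s$, CDT obtain adaptively a mean integrated squared error (MISE) of order $(\ln n)^{-2s}$. They compare this with the minimax rates for i.i.d.\ $X_t$ independent of the noise (Fan 1991; Butucea and Tsybakov 2008).

That comparison leaves a question open. In the i.i.d.\ model the volatility receives a new hidden shock at each date. In an ARCH recursion it receives none: $X_{t+1}$ is a function of $X_t$ and of observed returns. If this function is regular, one may hope to learn it and avoid deconvolution. Our aim is to find how much can be gained in this way.

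The answer depends on invertibility. Let $1+\lambda$ bound the Lipschitz constant of the recursion with respect to $X_t$, the returns being held fixed. For $\lambda<0$ the recursion forgets its initial value, and past returns determine the volatility. Conditions of this type underlie quasi-likelihood theory (Straumann and Mikosch 2006) and nonparametric estimation of the recursion (B\"uhlmann and McNeil 2002; Deng \emph{et al.} 2026). They are not assumed by CDT, and they can fail for stationary EGARCH models (Sorokin 2011).

We prove three results.
\begin{enumerate}
\item For every fixed $\lambda>0$, the rates of CDT are minimax on large enough classes of first-order Lipschitz recursions satisfying their assumptions (Theorem \ref{first}).
\item With two lagged returns, the constant of the cut-off estimator is also optimal, in the limit where the mixing, moment and remaining Lipschitz bounds are large (Theorem \ref{constant}).
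\item With two lagged returns and $s\ge2$, we find the exact order of the minimax risk for $e^{-\sqrt{\ln n}}\le\lambda\le1$, again when those bounds are large enough. The transition occurs at $\lambda\asymp1/\ln n$, and below it a new estimator attains the optimal rate (Theorem \ref{window}).
\end{enumerate}
We know of no earlier minimax lower bound for the volatility density over regular recursions. For sharp constants in i.i.d.\ supersmooth deconvolution, see Efromovich (1997).

Our examples use the \emph{posterior matching} scheme of Shayevitz and Feder (2011) for communication with feedback. The scheme, its recursive form and the independence of its outputs are theirs. The resulting processes are nonlinear analogues of all-pass time series (Breidt \emph{et al.} 2001). What we add is that, for the channel \eqref{model}, the scheme can be made arbitrarily close to non-expansive, and that this survives the oscillating perturbations used in deconvolution lower bounds. The pairing of vanishing moments with polynomial approximation in Theorem \ref{window} is in the spirit of Lepski \emph{et al.} (1999).

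Section 2 presents the models and the examples. The estimators are built in Section 3 and the risk bounds are stated in Section 4. Section 5 contains the proofs.

\section{The models and their dependence properties}

\subsection{Lipschitz recursions}
Suppose that
\begin{equation}\label{rec}
X_{t+1}=\Phi(X_t,Z_t,\dots,Z_{t-p+1}),
\end{equation}
where the unknown function $\Phi:\R^{p+1}\to\R$ satisfies
\begin{equation}\label{lip}
|\Phi(x,z)-\Phi(x',z')|\le(1+\lambda)|x-x'|+M\sum_{i=1}^p|z_i-z_i'| .
\end{equation}
Affine functions $\Phi$ give the log-GARCH models. Denote by $\beta_Z$ the $\beta$-mixing coefficients of $(Z_t)$. Let $\mathcal C_p(\lambda,M)$ be the class of processes \eqref{model} satisfying \eqref{rec}, \eqref{lip} and
\begin{equation}\label{mix}
\E|X_0|\le M,\qquad \beta_Z(j)\le Me^{-j/M}\quad(j\ge1).
\end{equation}
This class increases with $p$, $\lambda$ and $M$.

Let $\mathcal C_1^+(\lambda,M)$ be the subclass of $\mathcal C_1(\lambda,M)$ in which $\int x^2g^2(x)dx\le M$ and the mixing bound in \eqref{mix} holds for the pair $((Z_t,X_t))$. Its members have the Markov form $\sigma_{t+1}=f(\sigma_t,\eta_t)$ considered by CDT, and they satisfy the assumptions of CDT's Theorem 4.1(1).

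\subsection{Recursions with prescribed predictive laws}
For $a\ge1$, put $a'=a+1/2$ and
$$g_a(x)=\frac{a^a}{\Gamma(a)}\exp(-ax-ae^{-x}),$$
and let $G_a$ be the distribution function of $g_a$. Fix $\rho\in[0,1)$. A function $w(x,v)$ is called \emph{admissible} if $w$ and $\partial_vw$ are continuous and
\begin{equation}\label{adm}
|w|\le\frac1{30a},\qquad|\partial_vw|\le1,\qquad\int g_a(x-\rho v)w(x,v)dx=0\ \text{ for all }v .
\end{equation}
Define the densities
$$\nu(x|v)=g_a(x-\rho v)(1+w(x,v)),\qquad K_w(v,z)=\int\nu(x|v)\fe(z-x)dx,$$
$$q(x|z,v)=\nu(x|v)\fe(z-x)/K_w(v,z).$$
Let $N(\cdot|v)$ and $Q(\cdot|z,v)$ be the distribution functions of $\nu$ and $q$. The posterior matching recursion $\Phi$ is defined by
\begin{equation}\label{pm}
N\big(\Phi(x,z,v)\,\big|\,z\big)=Q(x|z,v).
\end{equation}

\begin{prop}\label{general}
There is a constant $M(\rho)$ such that, for every $a\ge1$ and every admissible $w$, the recursion \eqref{pm} has a stationary solution in $\mathcal C_2(1/a,M(\rho))$ with the following properties. Given $Z_{t-1}$, the variable $X_t$ has density $\nu(\cdot|Z_{t-1})$. The process $(Z_t)$ is a Markov chain with transition density $K_w$. The signs of the $Y_t$ are i.i.d., symmetric and independent of $(Z_t)$.
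\end{prop}

No derivative of $w$ in $x$ appears in \eqref{adm}. Rapid oscillations of the predictive density therefore cost nothing in the Lipschitz constants.

\subsection{First-order recursions with independent returns}

\begin{prop}\label{iid}
For every $a\ge1$ there is a constant $M_a$ with the following property. If $g$ is a continuous probability density and $|g/g_a-1|\le1/(30a)$, there is a process in $\mathcal C_1^+(1/a,M_a)$ for which $X_t$ has density $g$ and the $Y_t$ are i.i.d.
\end{prop}

Thus the i.i.d.\ deconvolution experiment on a whole neighbourhood of $g_a$ is contained, for every $n$, in the experiment generated by first-order recursions.

The case $g=g_a$ is explicit. Let $H_a$ be the distribution function of the gamma law with shape $a$ and scale $1$. The recursion is then
\begin{equation}\label{student}
\sigma_t^2=a/S_t,\qquad S_{t+1}=H_a^{-1}\circ H_{a'}\big(S_t+\eta_t^2/2\big).
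\end{equation}
Its returns are i.i.d.\ Student variables with $2a$ degrees of freedom, as can also be seen from the classical beta--gamma independence property. Yet
\begin{equation}\label{corr}
\mathrm{Corr}(X_t,X_{t+1})\ge 2a/(2a+1).
\end{equation}

\section{The estimators}

\subsection{The cut-off estimator}
For $m>0$, define $\hat g_m$ by
\begin{equation}\label{cut}
\hat g_m^*(x)=\mathbf 1_{\{|x|\le m\}}\frac1{n\fe^*(x)}\sum_{t=1}^ne^{ixZ_t}.
\end{equation}
This is the projection estimator of CDT without truncation of the basis. Our $m$ is their $\pi m$.

\subsection{A finite collection of predictors}\label{predictors}
Let $T=\lfloor1/\lambda\rfloor$, and assume that $\ln n\le T\le e^{\sqrt{\ln n}}$. Put $A=n^{1/(5p+5)}$. Consider the functions from $[-A,A]^{p+1}$ to $[-A,A]$ which satisfy \eqref{lip}, extended to $\R^{p+1}$ by truncating each argument at $\pm A$. By the entropy bound for Lipschitz functions (Kolmogorov and Tikhomirov 1959), they have a $T^{-2}$-net $\mathcal N$ in the uniform norm with
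\begin{equation}\label{entropy}
\ln|\mathcal N|\le C(AT^2)^{p+1}\le n^{1/4}\quad\text{for large }n.
\end{equation}
For $F\in\mathcal N$ and each integer $|j|\le T^2$, compute the trajectory
$$x_0(j)=Z_0+j/T,\qquad x_{t+1}(j)=F(x_t(j),Z_t,\dots,Z_{t-p+1}).$$
Let $\hat\jmath$ be the smallest maximizer of $\prod_{t=1}^{T-1}\fe(Z_t-x_t(j))$, and set $X_T^F=x_T(\hat\jmath)$. Shifting time defines a predictor $X_t^F$, which is a function of $Z_{t-T-p+1},\dots,Z_{t-1}$. Its error is $D_t^F=X_t-X_t^F$.

Since $\varepsilon_t$ is independent of $(X_t,X_t^F)$, the quantity $c_F(x,u)=\E\exp(ixX_t^F+iuD_t^F)$ has the unbiased estimator
$$\hat c_F(x,u)=\frac{1}{(n-T-p+1)\fe^*(u)}\sum_{t=T+p}^n\exp\{ixX_t^F+iu(Z_t-X_t^F)\}.$$
Only the frequency $u$ is affected by deconvolution.

\subsection{Selection and extrapolation}
Let $k$ be an even integer. We measure the quality of $F$ by
\begin{equation}\label{B}
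B(F)=\E\int_0^1|e^{iuD_t^F}-1|^kdu=\sum_{j=0}^k(-1)^{j+k/2}\binom kj\int_0^1c_F\big(0,(j-k/2)u\big)du .
\end{equation}
Let $\hat B(F)$ be the real number obtained by replacing $c_F$ with $\hat c_F$, and let $\hat F$ minimize $\hat B$ over $\mathcal N$. Let $L_0,\dots,L_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. The estimator $\tilde g$ is the real part of the inverse Fourier transform of
\begin{equation}\label{new}
\hat c(x)=\mathbf 1_{\{|x|\le m\}}\sum_{l=0}^{k-1}L_l(x)\,\hat c_{\hat F}(x,l).
\end{equation}
It deconvolves up to frequency $k$ and extrapolates up to frequency $m$. These two parameters are chosen in \eqref{tuning}.

\section{Density estimation bounds}

\subsection{Rates for first-order recursions}
The smoothness classes of CDT are
$$\mathcal S_{s,r,b}(C_1)=\Big\{g:\int|g^*(x)|^2\omega(x)dx\le C_1\Big\},\qquad\omega(x)=(1+x^2)^se^{2b|x|^r}.$$

\begin{thm}\label{first}
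Let $0<\lambda\le1$ and $a=1/\lambda$. Let $s,b\ge0$ and $0\le r<1$ be such that $\omega$ is unbounded. Assume that $M\ge M_a$ and $C_1>\int|g_a^*|^2\omega$. Define $m_n$ by $\omega(m_n)e^{\pi m_n}=n$. Then
$$\inf_{\hat g}\sup\E\|\hat g-g\|^2\asymp1/\omega(m_n),$$
the supremum being over the processes of $\mathcal C_1^+(\lambda,M)$ with $g\in\mathcal S_{s,r,b}(C_1)$. The rate is attained by $\hat g_{m_n}$. For $r=0$ it is $(\ln n)^{-2s}$.
\end{thm}

\subsection{The asymptotic constant}
From now on we consider Sobolev balls. Put $\|u\|_s^2=\int|u^*(x)|^2(1+x^2)^sdx$ and
$$R_n(\lambda)=\inf_{\hat g}\sup\E\|\hat g-g\|^2,$$
the supremum being over the processes of $\mathcal C_p(\lambda,M)$ with $\|g\|_s^2\le C_1$.

\begin{thm}\label{constant}
Let $p\ge2$, $s>0$, $C_1>0$ and $\epsilon>0$. There is $M_0=M_0(s,C_1,\epsilon)$ such that, if $M\ge M_0$, $\lambda_n\le1$ and $\lambda_n(\ln n)^{\min(s,1)}\to\infty$, then for large $n$
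$$(1-\epsilon)\frac{C_1}{2\pi}\Big(\frac\pi{\ln n}\Big)^{2s}\le R_n(\lambda_n)\le(1+o(1))\frac{C_1}{2\pi}\Big(\frac\pi{\ln n}\Big)^{2s}.$$
The upper bound is achieved by $\hat g_m$ with $\pi m=\ln n-\sqrt{\ln n}$.
\end{thm}

The constant $M_0$ does not depend on $(\lambda_n)$. In this regime an estimator which ignores the recursion is asymptotically minimax up to the factor $1-\epsilon$.

\subsection{The critical window}
Set
$$\psi_n(\lambda)=\frac\lambda{\ln n}\ln\Big(1+\frac1{\lambda\ln n}\Big).$$

\begin{thm}\label{window}
Let $s>0$ and $C_1>0$. There are positive constants $c,C,n_0$, depending only on $p,s,C_1,M$, such that the following holds for $n\ge n_0$.
\begin{enumerate}
\item If $p\ge1$ and $e^{-\sqrt{\ln n}}\le\lambda\le1$, then $R_n(\lambda)\le C\psi_n(\lambda)^s$.
\item If $p\ge2$, $M\ge M_0(s,C_1)$ and $e^{-\sqrt{\ln n}}\le\lambda\le1/\ln n$, then $R_n(\lambda)\ge c\min\{\psi_n(\lambda)^s,\lambda^2\}$.
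\end{enumerate}
Consequently, let $p\ge2$ and $M\ge M_0(s,C_1)$. If $s\ge2$, then
\begin{equation}\label{exact}
R_n(\lambda)\asymp\psi_n(\lambda)^s\quad\text{uniformly for }e^{-\sqrt{\ln n}}\le\lambda\le1 .
\end{equation}
If $s\ge1$ and $0\le\lambda_n\le1$, then $R_n(\lambda_n)=o((\ln n)^{-2s})$ if and only if $\lambda_n\ln n\to0$.
\end{thm}

Table \ref{rates} lists some cases.

\begin{table}[ht]
\caption{Minimax rates for $p\ge2$, $s\ge2$ and $M\ge M_0$.}\label{rates}
\begin{tabular}{lll}\hline
$\lambda$&order of $R_n(\lambda)$&estimator\\\hline
$\lambda\gtrsim1/\ln n$&$(\ln n)^{-2s}$&$\hat g_m$\\
$(\ln n)^{-d}$, $d>1$&$(\ln\ln n)^s(\ln n)^{-(1+d)s}$&$\tilde g$\\
$e^{-\sqrt{\ln n}}$&$(\ln n)^{-s/2}e^{-s\sqrt{\ln n}}$&$\tilde g$\\\hline
\end{tabular}
\end{table}

The threshold has a simple interpretation. Two trajectories of the recursion need about $1/\lambda$ steps to separate, so about $1/\lambda$ past returns carry information on the present volatility. A prediction error of order one then has probability about $e^{-c/\lambda}$. This falls below every power of $n$ exactly when $\lambda\ln n\to0$.

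\begin{rem}{\rm
By monotonicity, $R_n(\lambda)=O(e^{-s\sqrt{\ln n}})$ for all $\lambda\le e^{-\sqrt{\ln n}}$, including $\lambda\le0$. We do not claim that this is optimal there. Nor do we determine the exact order throughout the window when $p=1$ or $s<2$. For $p\ge2$, mixing is assumed, and verified in our examples, only for the observations. The estimator $\tilde g$ depends on $(\lambda,p,M,s)$ and is not computationally practical.}
\end{rem}

\section{Proofs}

The lemmas used below are gathered in Section \ref{technical}. The letters $c$ and $C$ denote positive constants which may change from line to line. We write $d_{TV}$ for the total variation distance.

\subsection{Proof of Proposition \ref{general}}
A subscript $0$ on $\nu,q,N,Q,K,\Phi$ refers to $w=0$. By \eqref{noise},
\begin{equation}\label{conj}
q_0(x|z,v)=g_{a'}(x-\mu),\qquad\mu=\mu(z,v)=\ln\frac{ae^{\rho v}+e^z/2}{a'}.
\end{equation}
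Hence $\Phi_0=\rho z+\Lambda(x-\mu)$, where $\Lambda=G_a^{-1}\circ G_{a'}$. Both partial derivatives of $\mu$ lie in $[0,1]$.

\medskip\noindent\textbf{The derivative in $x$.}
Put $\kappa=(30a+1)/(30a-1)$. The ratios $\nu/\nu_0$ and $q/q_0$ lie in $[\kappa^{-1},\kappa]$. So do the corresponding ratios of distribution functions and of survival functions. By \eqref{pm},
\begin{equation}\label{odds}
\frac{N_0(\Phi|z)}{N_0(\Phi_0|z)}\in[\kappa^{-2},\kappa^2],\qquad\frac{1-N_0(\Phi|z)}{1-N_0(\Phi_0|z)}\in[\kappa^{-2},\kappa^2].
\end{equation}
Lemma \ref{gamma}(3) then gives $\nu(\Phi|z)\ge\kappa^{-3}\nu_0(\Phi_0|z)$. With Lemma \ref{gamma}(4), we get
\begin{equation}\label{dx}
0<\partial_x\Phi=\frac{q(x|z,v)}{\nu(\Phi|z)}\le\kappa^4\partial_x\Phi_0\le\kappa^4\Big(1+\frac1{2a}\Big)\le1+\frac1a .
\end{equation}
The last step uses $\kappa^4\le e^{8/(29a)}\le1+1/(3a)$.

\medskip\noindent\textbf{The other derivatives.}
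Let $\partial$ stand for $\partial_z$ or $\partial_v$, and let $S(u)$ equal $\partial\ln q(u|z,v)$ up to a term free of $u$. Differentiation under the integral gives
$$\partial Q(x|z,v)=\iint_{u\le x<u'}\big(S(u)-S(u')\big)\,q(u|z,v)q(u'|z,v)\,du\,du'.$$
For $\partial_z$ we may take $S(u)=-e^{z-u}/2$. For $\partial_v$ we may take $S(u)=-a\rho e^{\rho v-u}+\partial_vw/(1+w)$.

In both cases the exponential term is monotone in $u$ and is the same as for $w=0$. Its contribution is thus at most $\kappa^2|\partial Q_0|\le\kappa^2q_0(x|z,v)$ in absolute value. The remaining term is bounded, so it contributes at most $CQ_0(1-Q_0)\le Cq_0(x|z,v)$, by Lemma \ref{gamma}(3). Therefore $|\partial Q|\le Cq$. The same argument gives $|\partial_vN(x|v)|\le C\nu(x|v)$. Differentiating \eqref{pm} and using \eqref{dx}, we find that $|\partial_z\Phi|$ and $|\partial_v\Phi|$ are bounded by an absolute constant.

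\medskip\noindent\textbf{The kernel $K_w$.}
We have $K_0/2\le K_w\le2K_0$. Moreover, $K_0(v,\cdot)$ is the density of $\rho v+\xi+\varepsilon_0$, where $\xi\sim g_a$ is independent of $\varepsilon_0$ and $\E|\xi|\le3$. Hence
$$\int|z|K_w(v,z)dz\le\rho|v|+C,\qquad K_w(v,z)\ge\tfrac14\min_{|y|\le R+7}\fe(y)\quad(|v|\le R,\ |z|\le1).$$
Lemma \ref{harris} applies with $V(v)=|v|$, and its constants depend only on $\rho$.

\medskip\noindent\textbf{The stationary solution.}
Draw $Z_{-1}$ from the invariant law of $K_w$, and $X_0$ from $\nu(\cdot|Z_{-1})$, independently of $(\eta_t)_{t\ge0}$. Then run the recursion.

Suppose that, given $Z_{-1},\dots,Z_{t-1}$, the variable $X_t$ has density $\nu(\cdot|Z_{t-1})$. Then $Z_t$ has conditional density $K_w(Z_{t-1},\cdot)$. Given $Z_t$ as well, $X_t$ has density $q(\cdot|Z_t,Z_{t-1})$, so $Q(X_t|Z_t,Z_{t-1})$ is conditionally uniform. By \eqref{pm}, $X_{t+1}$ has conditional density $\nu(\cdot|Z_t)$.

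By induction, $(Z_t)$ is Markov with kernel $K_w$, and the Markov chain $((X_t,Z_{t-1}))$ is stationary. We extend the process to $t\in\mathbb Z$. Lemma \ref{harris} gives \eqref{mix}. The assertion on the signs holds because the recursion involves $\eta_t$ only through $\eta_t^2$. $\Box$

\subsection{Proof of Proposition \ref{iid}}
Apply Proposition \ref{general} with $\rho=0$ and $w=g/g_a-1$. Neither $\Phi$ nor $K_w$ depends on $v$. So the recursion has order one, $X_t$ has density $g$, and the $Y_t$ are i.i.d. Since $g\le2g_a$, it only remains to prove the joint mixing bound.

Let $P$ be the kernel of the chain $X_{t+1}=\Phi(X_t,X_t+\varepsilon_t)$. Write $\bar H_a=1-H_a$, $S=ae^{-x}$ and $\zeta=e^\varepsilon/2$. By \eqref{conj},
\begin{equation}\label{gam}
G_a(x)=\bar H_a(S),\qquad G_a(\Phi_0(x,x+\varepsilon))=\bar H_{a'}(S+\zeta).
\end{equation}
Take $V=G_a^{-\gamma}+(1-G_a)^{-\gamma}$ with $\gamma=1/(4a')$. As $a'\ge1$, we have $\bar H_{a'}(S+\zeta)\ge e^{-\zeta}\bar H_{a'}(S)$. Hence \eqref{odds} and \eqref{gam} give
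$$PV(x)\le\kappa^2\Big\{\bar H_{a'}(S)^{-\gamma}\,\E e^{\gamma\zeta}+\E H_{a'}(\zeta)^{-\gamma}\Big\}.$$
Here $\zeta$ is gamma with shape $1/2$, and $H_{a'}(\zeta)^{-\gamma}=O(\zeta^{-1/4})$ at $0$. Both expectations are therefore finite. Since $\bar H_{a'}(S)/\bar H_a(S)\to\infty$ as $S\to\infty$, we obtain $PV\le V/2+C(a)$.

Now let $x$ range over a sublevel set of $V$, which is compact. By \eqref{odds} and \eqref{gam}, there are $u_0,y_0>0$, independent of $x$ and $g$, such that $G_a(\Phi(x,x))\ge u_0$ and $G_a(\Phi(x,x+y_0))\le u_0/2$. The map $y\mapsto\Phi(x,x+y)$ is $C$-Lipschitz, and the image of $[0,y_0]$ covers $J=G_a^{-1}([u_0/2,u_0])$. Thus $P(x,E)\ge C^{-1}|E|\min_{[0,y_0]}\fe$ for every Borel set $E\subset J$.

Lemma \ref{harris} now applies with constants depending only on $a$. The sequence $((Z_t,X_t))_{t\ge j}$ is a function of $X_j$ and $(\eta_t)_{t\ge j}$. So the $j$th mixing coefficient of the pair is at most $\E\,d_{TV}(P^{j-1}(X_1,\cdot),g)$, which decays geometrically. $\Box$

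\medskip
Formula \eqref{student} follows from \eqref{gam}. In that example $X_0=\mu(Z_0)+\Lambda^{-1}(X_1)$, and $X_1$ is independent of $Z_0$. Since $(\Lambda^{-1})'\ge a/a'$, we get $\mathrm{Cov}(X_0,X_1)\ge(a/a')\mathrm{Var}(X_1)$, which is \eqref{corr}.

\subsection{Proof of Theorem \ref{first}}
By \eqref{mix}, the empirical characteristic function in \eqref{cut} has variance at most $C/n$. Parseval's formula and \eqref{noise} give the usual bound
\begin{equation}\label{cutrisk}
\E\|\hat g_m-g\|^2\le\frac{C_1}{2\pi\omega(m)}+\frac{Ce^{\pi m}}n .
\end{equation}
Taking $m=m_n$ proves the upper bound.

For the lower bound, let $m=m_n+a\ln m_n$ and $\theta=c\,\omega(m)^{-1/2}$. Put
$$g_\pm(x)=g_a(x)\big(1\pm\theta\cos(mx+\varphi)\big),$$
where $\varphi$ is chosen so that $\mathrm{Re}(e^{i\varphi}g_a^*(m))=0$. We have $\omega(x+y)\le2^s\omega(x)\omega(y)$, and hence
$$\int|g_\pm^*|^2\omega\le(1+2^{s/2}c)^2\int|g_a^*|^2\omega\le C_1$$
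for small $c$. Taking also $c\le1/(30a)$, Proposition \ref{iid} realizes $g_\pm$ with i.i.d.\ returns. By \eqref{conj} and Lemma \ref{gamma}(2),
$$\Big|\frac{g_\pm*\fe}{g_a*\fe}-1\Big|^2\le\theta^2|g_{a'}^*(m)|^2\le\frac{Cm^{2a}e^{-\pi m}}{\omega(m_n)}=\frac{Cm^{2a}m_n^{-\pi a}}n=o(1/n).$$
The two laws of the sample are therefore at total variation distance $o(1)$. Finally $\|g_+-g_-\|^2\sim2\theta^2\|g_a\|^2$, and $\omega(m)\sim\omega(m_n)$ because $r<1$. We conclude with Le Cam's two-point inequality: if $\PP_\pm$ are the laws of the sample, then
\begin{equation}\label{lecam}
\max_\pm\E_\pm\|\hat g-g_\pm\|^2\ge\tfrac14\|g_+-g_-\|^2\big(1-d_{TV}(\PP_+,\PP_-)\big).\qquad\Box
\end{equation}

\subsection{Proof of Theorem \ref{constant}}
The upper bound follows from \eqref{cutrisk}. For the lower bound we use Proposition \ref{general} with $\rho\ge1/2$. We first record three facts, which will also serve for Theorem \ref{window}.

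Let $h_w$ be the stationary density of $\rho Z_t$. Since $Z_t=X_t+\varepsilon_t$, the function $G=h_w$ is a probability density with
\begin{equation}\label{dom}
|G^*(x)|\le\sqrt2e^{-\pi|x|/4},\qquad\int|x|G(x)dx\le C(\rho).
\end{equation}

\smallskip\noindent(a) For $w=0$, the chain $(Z_t)$ is a linear autoregression with innovation density $g_a*\fe$. Thus $|h_0^*(x)|\le\prod_{j\ge1}|\fe^*(\rho^jx)|$, which tends to $0$ for $x\ne0$ as $\rho\to1$. Given $\delta\in(0,1/2)$, dominated convergence allows us to fix $\rho=\rho(s,C_1,\delta)$ such that $\|h_0\|_s\le\delta\sqrt{C_1}$ for all $a\ge1$. We take $M_0=M(\rho)$.

\smallskip\noindent(b) Let $a$ and $w$ depend on $n$, and suppose that
\begin{equation}\label{chi}
n\sup_v\int\frac{(K_w(v,z)-K_0(v,z))^2}{K_0(v,z)}dz\longrightarrow0 .
\end{equation}
Then the laws of the sample under $w$ and under $0$ are at total variation distance $o(1)$. Indeed, start both chains from $Z_{-n}=0$. By Lemma \ref{harris}, this changes each law by $o(1)$. The chain rule for the Kullback divergence and Pinsker's inequality then apply. In particular $h_w^*-h_0^*\to0$ uniformly, and \eqref{dom} gives $\|h_w-h_0\|_s\to0$.

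\smallskip\noindent(c) Let $\Pi_m$ be the orthogonal projection on the frequencies $|x|\ge m/2$. Uniformly over probability densities $G$ satisfying \eqref{dom}, we have $\|G\|\asymp1$ and, as $m\to\infty$,
$$\|G\cos(m\cdot)\|_s^2\sim\pi m^{2s}\|G\|^2,\quad\|\Pi_m(G\cos(m\cdot))\|^2\sim\tfrac12\|G\|^2,\quad\|\Pi_mG\|\le Ce^{-\pi m/8}.$$
The lower bound on $\|G\|$ comes from the moment bound. The rest follows from \eqref{dom}, since the Fourier transform of $G\cos(m\cdot)$ is $(G^*(\cdot+m)+G^*(\cdot-m))/2$.

\medskip
Now take $a=1/\lambda_n$, $m=(1+\delta)\pi^{-1}\ln n$ and
$$w_\pm(x,v)=\pm\theta\big(\cos(mx)-\tau(\rho v)\big),\quad\tau(u)=\mathrm{Re}\big(e^{imu}g_a^*(m)\big),\quad\theta=\frac{(1-2\delta)\sqrt{C_1/\pi}}{m^s\|g_a*h_0\|}.$$
Since $m/a\to\infty$, Lemma \ref{gamma}(2) gives $|g_a^*(m)|+|g_{a'}^*(m)|=o(n^{-1/2})$. Also $\theta=O(m^{-s})=o(1/a)$. Hence $w_\pm$ are admissible for large $n$. By \eqref{conj},
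$$|K_{w_\pm}/K_0-1|\le\theta\big(|g_{a'}^*(m)|+|g_a^*(m)|\big),$$
so \eqref{chi} holds.

With $U_\pm=g_a*h_{w_\pm}$, the two densities of $X_t$ are
$$g_\pm=U_\pm\pm\theta U_\pm\cos(m\cdot)\mp\theta\,g_a*(\tau h_{w_\pm}).$$
By \eqref{dom}, the last term has $\|\cdot\|_s$-norm at most $C\theta m^s|g_a^*(m)|=o(\theta)$. Facts (a)--(c) give $\|g_\pm\|_s\le(1-\delta+o(1))\sqrt{C_1}$ and
$$\tfrac14\|g_+-g_-\|^2\ge\tfrac14\|\Pi_m(g_+-g_-)\|^2\sim\tfrac12\theta^2\|g_a*h_0\|^2=(1-2\delta)^2\frac{C_1}{2\pi}m^{-2s}.$$
Apply \eqref{lecam} and (b), with $\delta$ small enough in terms of $\epsilon$ and $s$. $\Box$

\subsection{Proof of Theorem \ref{window}}\mbox{}

\medskip\noindent\textbf{Proof of the upper bound.}
Let $C_0\ge2$ be a constant to be fixed below. If $\lambda>1/(C_0\ln n)$, then $\psi_n(\lambda)\asymp(\ln n)^{-2}$ and \eqref{cutrisk} suffices. Otherwise we use $\tilde g$. Until \eqref{tuning}, the constants depend only on $p$ and $M$.

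Put $e_k(F)=\E\min(1,|D_t^F|)^k$, a deterministic function of $F$. Integrating the tail bound of Lemma \ref{tail} gives
$$\min_{F\in\mathcal N}e_k(F)\le T^2(Ck/T)^{k/2}+n^{-\alpha}.$$
For real $d$, we have $\int_0^1|e^{iud}-1|^2du=2-2(\sin d)/d\ge\min(1,d^2)/4$. With Jensen's inequality, this yields $2^{-k}e_k(F)\le B(F)\le2^ke_k(F)$. Hence
$$e_k(\hat F)\le4^k\min_Fe_k(F)+2^{k+1}\max_F|\hat B(F)-B(F)|.$$
By \eqref{B}, Lemma \ref{dev} and Minkowski's inequality,
\begin{equation}\label{selected}
\big(\E\,e_k(\hat F)^2\big)^{1/2}\le C^k\big\{T^2(k/T)^{k/2}+n^{-\alpha}\big\}.
\end{equation}

Suppose that $k\le m$ and $|x|\le m$. Newton's form of the interpolation polynomial is
$$\sum_{l<k}L_l(x)e^{ild}=\sum_{j<k}\binom xj(e^{id}-1)^j.$$
For $j\le k$ we have $|\binom xj|\le(2m)^j/j!\le(2em/k)^k$. It follows that $\sum_l|L_l(x)|\le(4em/k)^k$. The Hermite--Genocchi remainder formula, applied to $x\mapsto e^{ixd}$, bounds the interpolation error by $|\binom xk||d|^k$. Using this for $|d|\le1$ and the preceding bound for $|d|>1$, we get
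$$\Big|e^{ixd}-\sum_{l<k}L_l(x)e^{ild}\Big|\le(Cm/k)^k\min(1,|d|)^k .$$
For every $F$ we have $g^*(x)=\E\exp(ixX_t^F+ixD_t^F)$. Therefore
$$|\hat c(x)-g^*(x)|\le(Cm/k)^ke_k(\hat F)+\sum_{l<k}|L_l(x)|\max_F|\hat c_F(x,l)-c_F(x,l)|.$$
By \eqref{selected} and Lemma \ref{dev}, there is $C_2\ge1$ such that
\begin{equation}\label{rms}
\big(\E|\hat c(x)-g^*(x)|^2\big)^{1/2}\le(C_2m/k)^k\big\{T^2(k/T)^{k/2}+n^{-\alpha}\big\}.
\end{equation}

Choose $c_0\in(0,1/2)$ with $c_0(2+\ln(1/c_0))\le\alpha/2$, and put $\delta=e^{-(s+3)/c_0}$. Set
\begin{equation}\label{tuning}
\ell=\ln\frac{eT}{\ln n},\qquad k=2\Big\lfloor\frac{c_0\ln n}\ell\Big\rfloor,\qquad m=\frac{\delta\sqrt{kT}}{C_2}.
\end{equation}
For large $n$ we have $1\le\ell\le\sqrt{\ln n}$, and so
$$c_0\ln T\le c_0\ln n/\ell\le k\le\ln n .$$
Fix $C_0$ so large that $k\le m\le T$. The right side of \eqref{rms} is at most $T^2\delta^k+(T/k)^{k/2}n^{-\alpha}$. The first term is at most $T^{-s-1}$. For the second,
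$$\frac k2\ln\frac Tk\le\frac{c_0\ln n}\ell\Big(\ell+\ln\frac\ell{c_0}\Big)\le\frac\alpha2\ln n,$$
so it is at most $n^{-\alpha/2}\le T^{-s-1}$ for large $n$. Parseval's formula now gives
$$\E\|\tilde g-g\|^2\le\frac{C_1}{2\pi}m^{-2s}+\frac{4m}\pi T^{-2s-2}\le Cm^{-2s}.$$
Since $m^{-2}\asymp\ell/(T\ln n)\asymp\psi_n(\lambda)$, part (1) follows.

\medskip\noindent\textbf{Proof of the lower bound.}
Fix $\rho$ as in (a) with $\delta=1/4$, and take $M_0=M(\rho)$. This time put
$$\ell=\ln\frac e{\lambda\ln n},\qquad k=\Big\lceil\frac{4\ln n}\ell\Big\rceil,\qquad a=\frac{20}\lambda,\qquad m=2\pi\sqrt{ka}.$$
For large $n$, uniformly in $\lambda$, we have $4\le k\le5\ln n$, $a/k\ge\max(4,e^\ell)$ and $m^{-2}\asymp\psi_n(\lambda)$.

Let $W$ be a sum of $k$ independent variables, uniform on $[-\pi/m,\pi/m]$. Let $\chi$ be the convolution of its law with the triangular density on $[-a^{-1/2},a^{-1/2}]$. Then $\chi$ is a $C^1$ density supported in $\{|x|\le\sqrt{k/a}\}\subset[-1/2,1/2]$. Hoeffding's inequality gives
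$$\PP(|W|\ge|x|-a^{-1/2})\le2\exp\{-2(\sqrt a|x|-1)_+^2\}\le2e^{2-ax^2}.$$
Consequently $\chi(x)\le C\sqrt ae^{-ax^2}$ and $|\chi'(x)|\le Cae^{-ax^2}$. On the support of $\chi$ we have $|g_a'/g_a|\le a$. So Lemma \ref{gamma}(1) yields $\chi/g_a\le C$ and $|(\chi/g_a)'|\le Ca$. Define
$$w(x,v)=\theta\cos(mx)\,(\chi/g_a)(x-\rho v),\qquad\theta=c\min(m^{-s},\lambda).$$

The transform $\chi^*$ vanishes to order at least $k$ at $\pm m$. Hence $\cos(mx)\chi(x-\rho v)$ is orthogonal to all polynomials in $x$ of degree less than $k$. In particular, $w$ is admissible for small $c$. Expand $\fe(z-x)$ around $x=\rho v$ in
$$K_w(v,z)-K_0(v,z)=\theta\int\cos(mx)\chi(x-\rho v)\fe(z-x)dx .$$
Only the Taylor remainder of order $k$ contributes. The function $\fe$ is entire and $\int|\fe(x+iy)|dx=(\cos y)^{-1/2}\le2$ for $|y|\le1$. Cauchy's formula thus gives $\int|\fe^{(k)}|\le2\,k!$, and
$$\int|K_w(v,z)-K_0(v,z)|dz\le2\theta(k/a)^{k/2}\le2e^{-k\ell/2}\le2n^{-2}.$$
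As $|K_w/K_0-1|\le1$, condition \eqref{chi} holds.

The densities of $X_t$ under $0$ and under $w$ are
$$g_-=g_a*h_0,\qquad g_+=g_a*h_w+\theta\,(\chi*h_w)\cos(m\cdot).$$
By (a)--(c), we have $\|g_\pm\|_s\le\sqrt{C_1}/4+o(1)+C\theta m^s\le\sqrt{C_1}$ for small $c$. Since $\lambda\ge m^{-2}$, we also have $e^{-\pi m/8}=o(\theta)$. Fact (c) then shows that $\|\Pi_m(g_+-g_-)\|$ is at least a constant multiple of $\theta$. Both processes belong to $\mathcal C_2(\lambda,M)$, and \eqref{lecam} proves part (2).

\medskip\noindent\textbf{Proof of the consequences.}
If $s\ge1$, part (2) at $\lambda=1/\ln n$ and monotonicity give $R_n(\lambda)\ge c(\ln n)^{-2s}$ for all $\lambda\ge1/\ln n$. If $s\ge2$, then $\psi_n(\lambda)^s\le\lambda^2$ throughout the range. This proves \eqref{exact}.

Finally, $\psi_n(u/\ln n)=u\ln(1+1/u)(\ln n)^{-2}$, and $u\ln(1+1/u)\to0$ as $u\to0$. The last assertion follows from monotonicity and from parts (1) and (2) at $\lambda=u/\ln n$, with $u\in(0,1]$ fixed. $\Box$

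\subsection{Technical lemmas}\label{technical}

\begin{lem}\label{gamma}
Let $a\ge1$.
\begin{enumerate}
\item We have $g_a(x)\ge(\sqrt a/3)e^{-ax^2}$ for $|x|\le1$, and $\int|x|g_a(x)dx\le3$.
\item For fixed $a$, $|g_a^*(x)|=O(|x|^{a-1/2}e^{-\pi|x|/2})$ as $|x|\to\infty$. If $x/a\to\infty$, then $|g_a^*(x)|^2\le e^{-(\pi-o(1))x}$.
\item The function $I=g_a\circ G_a^{-1}$ satisfies, for $u,u'\in(0,1)$,
$$I(u)\ge\min\Big(\frac u{u'},\frac{1-u}{1-u'}\Big)I(u'),\qquad I(u)\ge\tfrac13\min(u,1-u).$$
\item The function $\Lambda=G_a^{-1}\circ G_{a'}$ satisfies $0<\Lambda'\le a'/a$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof.} Let $\xi_a$ have density $g_a$.

(1) Stirling's bound gives $g_a(0)\ge\sqrt a/3$, and $e^{-x}-1+x\le x^2$ on $[-1,1]$. Moreover $|x|\le x+2e^{-x}$, $\E e^{-\xi_a}=1$ and $\E\xi_a=\ln a-\Gamma'(a)/\Gamma(a)\le1$.

(2) We have $|g_a^*(x)|=|\Gamma(a+ix)|/\Gamma(a)$, so the first claim is Stirling's formula. For the second, the product formula for $\Gamma$ gives
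$$-\ln|g_a^*(x)|^2=\sum_{j\ge0}\ln\Big(1+\frac{x^2}{(a+j)^2}\Big)\ge x\int_{a/x}^\infty\ln(1+y^{-2})dy .$$
The integral over $(0,\infty)$ equals $\pi$.

(3) The function $I$ is positive, and it is concave because $I'=(\ln g_a)'\circ G_a^{-1}$ decreases. This gives the first inequality. For the second, take $u'=G_a(0)$.

(4) We use the sign-change argument for the dispersive order (Shaked 1982). Fix $x$. Let $p_1$ and $p_2$ be the densities of $a(\xi_a-\Lambda(x))$ and $a'(\xi_{a'}-x)$. They give the same mass to each half-line with endpoint $0$. For some $c_1,c_2>0$,
$$\ln(p_1/p_2)(y)=\text{const}-c_1e^{-y/a}+c_2e^{-y/a'}.$$
This function increases and then decreases, so $\{p_1\ge p_2\}$ is an interval. If it did not contain $0$, we would have $p_1<p_2$ on one of the two half-lines, which is impossible. Thus $g_a(\Lambda(x))/a\ge g_{a'}(x)/a'$, which is the claim. $\Box$

\medskip
The next lemma is Harris' theorem in the quantitative form of Hairer and Mattingly (2011).

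\begin{lem}\label{harris}
Let $P$ be a Markov kernel and let $V\ge0$ satisfy $PV\le\gamma_0V+K$ with $\gamma_0<1$. Assume that $P(x,\cdot)\ge\alpha_0\nu$ on $\{V\le R\}$, for a probability measure $\nu$, some $\alpha_0>0$ and some $R>2K/(1-\gamma_0)$. Then $P$ has a unique invariant law $\varpi$, and
$$\int Vd\varpi\le\frac K{1-\gamma_0},\qquad d_{TV}(P^j(x,\cdot),\varpi)\le Ce^{-cj}(1+V(x)),$$
where $c$ and $C$ depend only on $\gamma_0,K,\alpha_0,R$. In particular, the coefficients $\beta(j)=\int d_{TV}(P^j(x,\cdot),\varpi)\varpi(dx)$ of the stationary chain decay geometrically.
\end{lem}

In the last two lemmas, the setting is that of Section \ref{predictors}. The process belongs to $\mathcal C_p(\lambda,M)$, $n$ is large, and the constants depend only on $p$ and $M$.

\begin{lem}\label{tail}
There are a constant $\alpha\in(0,1/4]$ and a function $F\in\mathcal N$ such that
$$\PP(|D_T^F|>y)\le CT^2e^{-cTy^2}+n^{-\alpha},\qquad0<y\le1 .$$
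\end{lem}

\noindent\textbf{Proof.}
Truncate the arguments and the values of $\Phi$ at $\pm A$, and choose $F\in\mathcal N$ within $T^{-2}$ of the resulting function. Let $\mathcal E$ be the event on which
$$\max_{1-p\le t\le T}\max(|X_t|,|Z_t|)\le A,\qquad|\varepsilon_0|\le T,\qquad\sum_{t=1}^{T-1}\eta_t^2\le2T .$$
Since $\ln n\le T\le e^{\sqrt{\ln n}}$, we have $\PP(\mathcal E^c)\le CT/A+Ce^{-cT}\le n^{-\alpha}$ for some $\alpha\in(0,1/4]$.

Put $d_t(j)=|x_t(j)-X_t|$. On $\mathcal E$ we have $d_{t+1}(j)\le(1+1/T)d_t(j)+T^{-2}$ for $0\le t<T$. Hence
\begin{equation}\label{growth}
d_{t'}(j)+1/T\le e\,\big(d_t(j)+1/T\big),\qquad0\le t\le t'\le T .
\end{equation}
Let $\mathcal L(j)=\prod_{t=1}^{T-1}\fe(Z_t-x_t(j))/\fe(\varepsilon_t)$. On $\mathcal E$, some index $j_*$ has $d_0(j_*)\le1/T$, and then $d_t(j_*)\le2e/T$ for all $t\le T$. For $|d|\le1$,
$$|\ln\fe(\varepsilon_t+d)-\ln\fe(\varepsilon_t)|\le|d|(1+\eta_t^2).$$
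Therefore $\mathcal L(\hat\jmath)\ge\mathcal L(j_*)\ge e^{-18}$ on $\mathcal E$.

For fixed $j$ and $t\ge1$, the difference $X_t-x_t(j)$ is $\mathcal F_{t-1}$-measurable. Also $\int\sqrt{\fe(x)\fe(x+d)}\,dx=\cosh(d/2)^{-1/2}$. Successive conditioning gives
$$\E\Big[\mathcal L(j)^{1/2}\prod_{t=1}^{T-1}\cosh(d_t(j)/2)^{1/2}\Big]=1 .$$
Let $y\ge12/T$. On $\mathcal E$, if $d_T(j)>y$, then \eqref{growth} gives $d_t(j)\ge y/4$ for all $t\le T$. By Markov's inequality and a union bound over $j$,
$$\PP\big(\mathcal E,\ d_T(\hat\jmath)>y\big)\le(2T^2+1)e^9\cosh(y/8)^{-(T-1)/2}\le CT^2e^{-cTy^2}.$$
For $y<12/T$ the claimed bound exceeds $1$. $\Box$

\begin{lem}\label{dev}
For all real $x$ and $|u|\le k$,
$$\E\max_{F\in\mathcal N}|\hat c_F(x,u)-c_F(x,u)|^2\le Ce^{\pi k}n^{-1/2}.$$
\end{lem}

\noindent\textbf{Proof.}
The variable $\fe^*(u)\hat c_F(x,u)$ is an average of functions of modulus one of the windows $(Z_{t-T-p+1},\dots,Z_t)$. Split the dates into residue classes modulo $q_n=\lceil n^{1/8}\rceil$. By Berbee's (1979) coupling, the windows in one class coincide with independent copies outside an event of probability at most $n\beta_Z(q_n-T-p)\le1/n$.

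By Hoeffding's inequality and \eqref{entropy}, the maximal squared deviation of the average over one class has expectation at most
$$Cq_n\ln(2|\mathcal N|)/n+4/n\le Cn^{-1/2}.$$
Convexity gives the same bound for the full average. Finally $|\fe^*(u)|^{-2}\le e^{\pi k}$. $\Box$

\end{document}
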